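# Descending Price Auctions that React to Sales and the Value of Keeping Sales Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auctioneer sells $m$ identical units to unit-demand buyers with i.i.d. regular values by posting at most $k$ anonymous prices, each of which may depend on earlier sales. She commits to her rule, excess demand is rationed at random, and the buyers play a symmetric equilibrium. One price loses a $\Theta(m^{-1/2})$ fraction of the optimal revenue in the worst case. We prove that if prices cannot rise and sales are public, no number of rounds improves this order. If sales are private, two descending prices still do not improve it, three reduce the loss to $\tilde\Theta(m^{-3/4})$, and five reduce it to $\tilde\Theta(1/m)$. Four do not reach this last rate, and no fixed number of prices beats $1/m$, even if prices may rise. The upper bounds rest on a reduction: by disclosing sales only in part, a descending auction with $d(d+1)/2$ rounds can match any $d$-round adaptive policy for the batched prophet inequality.

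## 1 Introduction

A descending price auction with a few price levels is a compromise between a posted price and the optimal auction. Alaei, Makhdoumi, Malekian and Niazadeh (2022) study this format, which they call $k$-DPA. They reduce its design to a *batched prophet inequality*, in which one chooses thresholds and ignores incentives. In their model the prices are announced in advance and sales are private.

With one unit there is nothing to react to, since the first sale ends the auction. With many units, early sales tell the auctioneer much about the market-clearing price, and she may want to choose each markdown after seeing them. But a buyer who accepts early pays roughly the *expected* clearing price. When demand turns out to be strong, the next price should therefore be higher, and a descending auction forbids this. We ask:

> *Can a descending price auction profit from reacting to its sales? Does it matter whether the buyers see those sales?*

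It can, and secrecy is essential.

### 1.1 Main Contribution

We measure the fraction of optimal revenue lost, in the worst case over the number of buyers and the regular value distribution. Throughout, the auctioneer has commitment power and equilibria are symmetric.

**Main Result 1 (informal):** *With private sales, any $d$-round adaptive threshold policy can be turned into a descending auction with at most $d(d+1)/2$ rounds and no less revenue.*

The auctioneer reveals only that the market is in one of two states. She chooses the pairs and their odds so that every possible announcement leads to the same next price.

**Main Result 2 (informal):** *With private sales, five descending prices are necessary and sufficient for a loss of $\tilde O(1/m)$.*

**Main Result 3 (informal):** *With public sales, descending auctions lose $\Omega(m^{-1/2})$, however many rounds they use.*

The table gives the order of the loss for fixed $k$ as $m\to\infty$. Starred entries are tight up to a factor $\log^4 m$, and the others up to constants.

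| | $k=1$ | $k=2$ | $k=3$ | $k=5$ | $k\ge 6$ |
|---|---|---|---|---|---|
| Prices may rise | $m^{-1/2}$ | $m^{-3/4}$ (\*) | $m^{-1}$ | $m^{-1}$ | $m^{-1}$ |
| Descending, private sales | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-3/4}$ (\*) | $m^{-1}$ (\*) | $m^{-1}$ |
| Descending, public sales | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ |

One exponent remains open. Four descending prices with private sales lose between $m^{-7/8-o(1)}$ and $\tilde O(m^{-3/4})$.

### 1.2 Further Related Literature

**Few price levels.** For i.i.d. regular buyers, one price loses at most $e^{-m}m^m/m!=O(m^{-1/2})$ (Yan, 2011; see also Dütting, Fischer and Klimm, 2016). This gives the $m^{-1/2}$ upper bounds in the table.

Alaei et al. state stronger guarantees for $k\ge2$ pre-announced prices, which we do not use. Their proofs evaluate the surplus in later rounds under the unconditional distribution, although the remaining rewards are known to lie below the previous threshold. Indeed, the ratio in their Theorem 3 tends to about $1.065$ as $\epsilon\to0$ when $m=3$ and $k=2$. Any fixed number of pre-announced prices loses $\Omega(m^{-1/2})$, by Theorem 3(b) below.

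**Strategic buyers and inventory.** Bulow and Klemperer (1994) analyze a multi-unit descending sale with observed purchases, in which the price is raised after excess demand. Aviv and Pazgal (2008) compare contingent and pre-announced markdowns. Yin et al. (2009) study hiding inventory under pre-announced prices, and Drakopoulos, Jain and Randhawa (2021) study signals about availability. We know of no earlier separation between public and private sales in the rate of convergence to optimal revenue.

**Techniques.** Approaching a target in stages, each leaving about the square root of the previous gap, is familiar from multistage sampling (Bartroff, 2007) and batched selection (Zhang et al., 2027). Section 3 borrows this idea. Splitting a law into two-point laws with a common mean is classical in Skorokhod embedding. Our Lemma 1 is a nonlinear version, in the spirit of the equal-value splittings of Simon, Spież and Toruńczyk (1995) and Lipnowski and Ravid (2020).

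**Organization:** Section 2 gives the model and the reduction. Section 3 constructs the thresholds, and Section 4 gives the lower bounds. Section 5 concludes. Full proofs are in the Appendix.

## 2 Problem Formulation, Equilibrium, and Reduction

### 2.1 The Environment

There are $m$ units and $n>m$ unit-demand buyers with quasi-linear utility and no discounting. Values are i.i.d. from a distribution $G$ with finite mean and a positive density on an interval of $[0,\infty)$. Buyer $i$ has a uniform *quantile* $U_i$ and value $v(U_i)$, where $v(q)=G^{-1}(1-q)$. We assume regularity: the virtual value $\phi(q)=(qv(q))'$ is nonincreasing.

**Definition 1.** In a *$k$-round auction* the auctioneer commits to a rule of the following kind.

- In each of at most $k$ rounds she either closes the auction or makes a public *announcement*, consisting of a price and a message. Her choice is drawn from a finite lottery that may depend on earlier announcements and on the number of units sold in each earlier round.
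- Each remaining buyer accepts or waits. Those who accept buy at the current price, in uniformly random order, while stock lasts. The auction ends when the stock runs out.

Buyers observe only the announcements, so by default sales are *private*. Sales are *public* if every message must include the number of units sold so far. The auction is *descending* if its price never rises on any path.

Fixed prices and empty messages give the $k$-DPA.

### 2.2 Auctioneer's Problem

By Myerson (1981), the optimal revenue is $\mathrm{OPT}=\mathbb E\sum_{i\le m}\phi(U_{(i)})^+$, where $U_{(i)}$ is the $i$-th smallest quantile. The *loss* of a class of auctions is
$$\sup_{n>m,\ G}\ \inf\ \left(1-\frac{\mathrm{Rev}}{\mathrm{OPT}}\right).$$
The infimum is over auctions in the class and their symmetric Bayes–Nash equilibria, and $\mathrm{Rev}$ is the expected revenue.

### 2.3 The Buyers' Equilibrium Characterization

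A *history* $h$ is a sequence of announcements. Buyers *follow thresholds* if a remaining buyer accepts at $h$ exactly when her quantile is at most $q(h)>0$, where $q(h)$ is nondecreasing along every path. Write $q_j$ for the threshold in round $j$, with $q_0=0$.

In the *passive run*, buyer 1 always waits and the others follow their strategies. Unless stated otherwise, probabilities refer to this run. We use the following notation.

- $N(s)$ counts the other buyers with quantile at most $s$.
- $g_j=m-N(q_j)$ is the stock after round $j$. It is negative if that round has excess demand.
- $\ell$ is the last round held.
- $L\in\{\ell-1,\ell\}$ is the last round in which buyer 1 would have received a unit by accepting, or $0$ if there is none.
- $\Gamma=q_L$. In the actual auction, buyer 1 wins exactly when $U_1\le\Gamma$.

For a history $h$ of length $j$, put $w(h)=\mathbb P(h,\ L\ge j)$ and $e(h)=\mathbb P(h,\ L=j)$. Consider the recursion
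$$w(h)p(h)=e(h)t(h)+\sum_{h'}w(h')p(h'),\tag{1}$$
where $p(h)$ is the price at $h$ and $h'$ ranges over the immediate successors of $h$.

**Proposition 1.**

1. *For any rule generating messages and thresholds, the prices given by (1) with $t(h)=v(q(h))$ make the thresholds a symmetric equilibrium. Its revenue is the expected total virtual value of the winners.*
2. *Conversely, take a symmetric equilibrium and delete the idle rounds, in which buyers accept with probability zero. Then buyers follow strictly increasing thresholds, and (1) holds with $t(h)\le v(q(h))$, with equality if $q(h)<1$.*

*In both cases, with $C$ the value of $t$ in round $L$,*
$$p(h)=\mathbb E[C\mid h,\ L\ge j],\qquad \mathrm{Rev}=n\,\mathbb E[\Gamma C].\tag{2}$$

Prices are thus conditional expectations, and news of strong demand pushes them up.

### 2.4 Reduction to "Adaptive Batched Prophet Inequality"

**Definition 2.** A *$d$-round policy* is a finite rooted tree with at most $d$ nodes on each path from the root. Node $a$ carries a threshold $q_a\in(0,1)$, and thresholds strictly increase along paths.

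A decision-maker with capacity $m$ starts at the root. At node $a$ she collects all remaining rewards $\phi(U_i)$ with $U_i\le q_a$, or a uniformly random subset that fills her capacity if there are too many. If capacity remains, the number collected so far tells her either to stop or which child to visit. The policy is *two-stage* if every node other than the root has at most one child.

By Proposition 1, a $d$-round auction earns the policy's expected reward if prices may rise, even with public sales. Private sales let us replace the price increases by extra rounds.

**Theorem 1.** *For every $n>m$, regular $G$ and $d$-round policy, there is a descending auction with private sales and at most $d(d+1)/2$ rounds that has a symmetric equilibrium with revenue at least the policy's expected reward. For a two-stage policy, $2d-1$ rounds suffice.*

**Warm Up (Three Rounds):** As an illustration, pretend that round 1 tells the auctioneer the clearing value $c$ exactly, so that $p_1=\mathbb Ec$. Split the law of $c$ into two-point laws on pairs $c^+>p_1>c^-$, each with mean $p_1$. In round 2, announce the pair and keep the price at $p_1$.

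If $c^+$ has conditional probability $\pi$, a buyer with value $c^+$ gains $c^+-p_1=(1-\pi)(c^+-c^-)$ by accepting. This is also her expected gain from waiting for the price $c^-$. So the buyers above $c^+$ accept. Either the market clears, or a markdown to $c^-$ clears it.

In the real problem the extra rounds can sell out, which changes $C$. The price is then a nonlinear function of the odds, and we need the following lemma.

**Lemma 1.** *Let $\Delta$ be a simplex and $\Delta^1$ the union of its vertices and edges. Let $V\subset\Delta^1\times\mathbb R$ be compact, with every section $V(\nu)$ a nonempty interval. Then for each $\mu\in\Delta$, the set of $p$ with $\mu\in\operatorname{conv}\{\nu:p\in V(\nu)\}$ is a nonempty interval.*

**Remark.** The messages in Theorem 1 can be encoded in the prices at an arbitrarily small cost in revenue. This is shown at the end of its proof.

## 3 Adaptive Batched Prophet Inequality

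Put $M=\min(m,n-m)$ and $\lambda=20\log(2M)$, and define the margin $\sigma(r)=\lambda\sqrt{\min(r,n-m)}$.

Suppose the last threshold was $q$ and $r$ units remain. The $n-m+r$ remaining quantiles are uniform on $(q,1]$. To *aim at* $\bar D$ is to post the threshold $q+(1-q)\bar D/(n-m+r)$, whose expected demand is $\bar D$.

Our policy aims at $(r-\sigma(r))^+$ in each of its first $d-1$ rounds, skipping rounds that aim at zero. In the last round it aims at $\min(r+\sigma(r),\,n-m+r)$. The two-stage variant has three rounds and computes both remaining thresholds from the state after round 1. Finally, thresholds are truncated just before the virtual value ceases to be positive.

**Theorem 2.** *For all $n>m$, regular $G$ and $d\ge2$, the $d$-round policy loses a fraction*
$$O\!\left(\frac{d\,\log^4(2M)\;M^{3\cdot2^{-d}-1/2}}{m}\right)$$
*of $\mathrm{OPT}$. The two-stage policy loses $O(\log^4(2M)/m)$. The constants are absolute.*

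For $d=2$ the bound is $O(m^{-3/4}\log^4m)$. For $d=3$ it is $O(1/m)$, because $M^{-1/8}\log^4(2M)$ is bounded. Theorem 1 implements these two policies with three and six descending prices, and the two-stage policy with five. This proves the remaining upper bounds in the table.

When $n\ge2m$, further rounds continue to help: $d(d+1)/2$ descending prices lose $\tilde O(m^{-3/2+3\cdot2^{-d}})$ for each fixed $d\ge2$.

## 4 Lower Bounds

Write $\Lambda=\mathrm{OPT}-\mathrm{Rev}$. Let $G_m$ be the regular distribution with
$$\phi(q)=3-q-\Psi\big(\sqrt m\,(q-\tfrac12)\big),\qquad \Psi(z)=\frac1{1+e^{-z}},\qquad v(q)=\frac1q\int_0^q\phi .$$
Its values lie in $[1,3]$, so the fraction lost is at least $\Lambda/(3m)$.

**Theorem 3.** *Let $n=2m$ and $G=G_m$. As $m\to\infty$, the following bounds hold in every symmetric equilibrium.*

- *(a) Descending auctions with public sales have $\Lambda=\Omega(\sqrt m)$, uniformly in the number of rounds.*
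- *(b) Two-round descending auctions, and $k$-DPAs with fixed $k$, have $\Lambda=\Omega(\sqrt m)$.*
- *(c) For fixed $d\ge2$, all $d$-round auctions and all $(2d-1)$-round descending auctions have $\Lambda=\Omega(m^{3\cdot2^{-d}-1/2})$.*
- *(d) Four-round descending auctions have $\Lambda\ge m^{1/8-o(1)}$.*

**Proposition 2.** *For $n=m+1\ge3$ there is a regular distribution with values in $[1,3]$ for which every symmetric equilibrium of every $k$-round auction has $\Lambda=\Omega(1/k^2)$.*

Together these give all the lower bounds in Section 1.1. To prove them, we delete idle rounds and condition on the best first announcement, which is then deterministic. Let $Q$ be the $m$-th smallest quantile among the other buyers, and set
$$Z=\sqrt m\,(Q-\tfrac12),\qquad Y=\sqrt m\,(\Gamma-\tfrac12),\qquad y_j=\sqrt m\,(q_j-\tfrac12).$$

The next two lemmas concern the instance of Theorem 3. The first says that a good descending auction cannot reveal whether demand is strong ($Z<0$) while buyers are still almost sure to be served.

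**Lemma 2.** *Along any sequence of auctions with $m\to\infty$ and $\Lambda=o(\sqrt m)$, we have $\mathbb E|Y-Z|\to0$. Suppose also that the auctions are descending. Let $T$ be a stopping time for the announcements with $\mathbb P(L\ge T)\to1$, and let $F$ be an event determined by the first $T$ announcements. Then*
$$\liminf\ \mathbb P\big(F\,\triangle\,\{Z<0\}\big)\ge 1/1000.$$

The second bounds the cost of missing the clearing point in the last round.

**Lemma 3.** *Let $H=\min\{g_{\ell-1},\ |g_\ell|,\ g_{\ell-1}|g_\ell|/\sqrt m\}$. For every auction and $1\le K\le\sqrt m/4$,*
$$\mathbb E[H;\ |Z|\le K]=O\big(e^K\Lambda+m^{-1/2}\log^4m\big).$$

## 5 Conclusion

Reacting to sales improves the worst-case loss of a descending auction from order $m^{-1/2}$ to order $1/m$, provided the auctioneer controls what buyers learn about those sales. Three questions remain. The first is the exponent for four descending prices. The second is the number of descending rounds needed to match $d$ unrestricted rounds when $n=2m$, which for $d\ge3$ we place between $2d-2$ and $d(d+1)/2$. The third is what survives without commitment.

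## Appendix A: Omitted Proofs

We use the following bound, obtained by maximizing over $\theta$ and applying Stirling's formula:
$$\mathbb P(\mathrm{Bin}(n',\theta)=i)\le\min(i,n'-i)^{-1/2}\qquad(0<i<n').\tag{3}$$

### Proof of Proposition 1

Identify a pure strategy with the set $B$ of histories at or after which the buyer accepts. The possible sets are those closed under taking successors. Since $e(h)=w(h)-\sum_{h'}w(h')$, recursion (1) shows that a buyer with value $x$ obtains
$$\sum_{h\in B}e(h)\,(x-t(h)).$$
If $t(h)=v(q(h))$, the threshold strategy selects exactly the histories with $x\ge t(h)$, so it is optimal.

For the converse, delete each idle round by appending its announcement to the next message. This preserves the outcome and only removes deviations. It also preserves descending prices and public sales.

Now $e(h)>0$ at every history that can occur. Indeed, with positive probability all remaining rivals accept, which exhausts the stock because $n>m$, and buyer 1 is first in the random order. Hence (1) defines $t(h)$.

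Let $B$ and $B'$ be optimal for values $x<x'$. Comparing them with $B\cap B'$ and $B\cup B'$ gives
$$\sum_{h\in B\setminus B'}e(h)(x-t(h))\ \ge\ 0\ \ge\sum_{h\in B\setminus B'}e(h)(x'-t(h)).$$
So $B\subseteq B'$, and buyers follow thresholds. These increase strictly because no round is idle.

A buyer with quantile just below $q(h)$ could remove $h$ alone from her set, so $t(h)\le v(q(h))$. If $q(h)<1$, a buyer just above it could add $h$ alone, which gives the reverse inequality.

Unrolling (1) gives the price formula in (2). Buyer 1's expected payment is therefore $\mathbb E[C\sum_{j\le L}(q_j-q_{j-1})]=\mathbb E[\Gamma C]$. When $C=v(\Gamma)$ this equals $\mathbb E\int_0^\Gamma\phi$. ∎

### Proof of Lemma 1

Let $X_p^+=\{\nu:\max V(\nu)\ge p\}$ and $X_p^-=\{\nu:\min V(\nu)\le p\}$. These compact sets cover $\Delta^1$, and their intersection is $\{\nu:p\in V(\nu)\}$.

For affine $f$ with $f(\mu)=0$, put $S_f=\{\nu\in\Delta^1:f(\nu)\ge0\}$. By separation, a compact subset of $\Delta^1$ has $\mu$ in its convex hull if and only if it meets every $S_f$. We need two facts.

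- *Each $S_f$ is connected.* Every point of it is joined within $S_f$ to a vertex in $S_f$, and the edge between two such vertices lies in $S_f$.
- *Any $S_f$ and $S_{f'}$ intersect.* The polytope $\Delta\cap\{f=0\}$ contains $\mu$ and has its vertices in $\Delta^1$. So $f'\ge0$ at one of those vertices.

Let $I^\pm=\{p:\mu\in\operatorname{conv}X_p^\pm\}$. By compactness, $I^+$ is a closed half-line unbounded below, and $I^-$ is a closed half-line unbounded above.

If some $p$ were in neither, there would be an $S_f$ missing $X_p^+$ and an $S_{f'}$ missing $X_p^-$. Their common point would lie in neither set, which is impossible. Hence $I^+\cap I^-$ is a nonempty interval.

For $p$ in this interval, each $S_f$ meets both $X_p^+$ and $X_p^-$. Being connected, it meets their intersection. Thus $\mu\in\operatorname{conv}(X_p^+\cap X_p^-)$. Conversely, every $p$ with this property lies in $I^+\cap I^-$. ∎

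### Proof of Theorem 1

**Step 1: positions and moves.** The auctioneer keeps a private pointer to the policy's current node. Let $E_a$ be the event that the policy, given the counts $N(\cdot)$, visits $a$. Discard nodes with $\mathbb P(E_a)=0$, which are also unreachable with $n$ buyers.

A *position* $(x,\mu)$ consists of the last threshold $x$ and nonnegative weights on the non-root nodes, with $q_{\mathrm{parent}(a)}\le x\le q_a$ whenever $\mu_a>0$. It has the following meaning.

> (I) Given the other buyers' quantiles, the probability that the current history occurs, stock remains, and the pointer is at $a$ equals $\mu_a\mathbf 1\{E_a,\ N(x)<m\}$.

Call a weight vector $\nu$ *thin* if its support has one or two nodes. Let $a$ be the node of the support with the smallest threshold, with ties broken by a fixed order. From $(x,\nu)$ there are two kinds of move.

- A *pause* posts any threshold $y\in[x,q_a]$ and leaves the pointer alone. The new position is $(y,\nu)$.
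- The *advance* posts $y=q_a$. If the pointer is at $a$, it follows the policy, and the auction closes if the policy stops. The new weights are obtained by adding $\nu_a$ to each child of $a$ and setting the weight of $a$ to zero.

Both moves preserve (I). The *mass* of a move is
$$w(x,y,\nu)=\sum_b\nu_b\,\mathbb E\left[\mathbf 1_{E_b}\min\left\{1,\frac{(m-N(x))^+}{N(y)-N(x)+1}\right\}\right].$$
It is positive and continuous. Under (I) it equals the quantity $w(h)$ of Section 2.3.

Give leaves height 1. Let $i\ge j$ be the two largest heights in the support of $\mu$, counted with multiplicity and padded with zeros. Define $\Phi(\mu)=i(i+1)/2+j$. Shrinking the support cannot increase $\Phi$.

An advance from a thin vector lowers $\Phi$ by at least one. If it expands a node of height $j$, the second-largest height falls. If it expands a node of height $i>j$, the new value is at most $(i-1)i/2+i-1=i(i+1)/2-1$. For a two-stage policy we use $\Phi=i+j$ instead, which has the same two properties.

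**Step 2: plans.** A *$\tau$-plan* for a thin position $(x,\nu)$ consists of:

- a move leading to a position $(y,\mu)$ with $\Phi(\mu)\le\tau-1$;
- a finite decomposition $\mu=\sum_i\nu^i$ into thin vectors, empty if $\mu=0$;
- a $(\tau-1)$-plan for each $(y,\nu^i)$, all with the same price $p'$.

The plan's mass $w$ is that of its move. With $W$ the total mass of the subplans, its *price* is
$$p=v(y)-\frac Ww\,\big(v(y)-p'\big).\tag{4}$$
Scaling $\nu$ scales the masses and leaves the prices unchanged. Every $(\tau-1)$-plan is also a $\tau$-plan.

The events of a node's children are disjoint subsets of its own event, so
$$W\le\sum_b\mu_b\,\mathbb P(E_b,\,N(y)<m)\le\sum_b\nu_b\,\mathbb P(E_b,\,N(y)<m)\le w.$$
By induction, $0\le p'\le p\le v(y)$. Thus prices never rise within a plan.

**Step 3: plans exist.** We prove two claims by induction on $\tau$.

- (A) The tuples $(x,\nu,w,p)$ of $\tau$-plans with $\|\nu\|_1=1$ form a compact set.
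- (B) If $\Phi(\nu)\le\tau$, the prices of $\tau$-plans for $(x,\nu)$ form a nonempty interval.

Both are trivial for $\tau=0$, where there are no plans and no thin vector has $\Phi(\nu)=0$.

For (A), take a sequence of plans. By Carathéodory's theorem applied to $(\mu,W)$, we may assume that their decompositions have a bounded number of terms. Pass to a subsequence with a fixed support and a fixed kind of move, along which $x$, $y$, $\nu$, the norms $\|\nu^i\|_1$ and the normalized tuples of the subplans converge.

By induction the limiting tuples belong to $(\tau-1)$-plans, and they have a common price. Drop those of norm zero. The limiting move is of the same kind, except that an advance becomes a pause if the weight of the expanded node vanishes. Supports can only shrink in the limit, so the bound on $\Phi$ persists. Continuity of (4) gives (A). The same argument shows that the sets in the next two paragraphs are compact.

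For (B), first fix a move with $\Phi(\mu)\le\tau-1$. If $\mu=0$, its only price is $v(y)$. Otherwise apply Lemma 1 to the simplex on the support of $\mu$, with $V$ given by the prices of $(\tau-1)$-plans at $y$. The feasible common prices $p'$ form a nonempty interval. For each $p'$ the feasible values of $W$ form an interval, because decompositions can be mixed. The set of pairs $(p',W)$ is compact, and hence connected. By (4), the move yields a nonempty interval of prices.

The advance is always allowed. If $\Phi(\nu)=\tau$, it is the only move allowed and we are done. Otherwise all pauses are allowed. Their pairs $(y,p)$ form a compact set with nonempty interval sections over $[x,q_a]$, so their prices form an interval.

This interval meets that of the advance. Take a $(\tau-1)$-plan for $(x,\nu)$ that starts with the advance. Replace its first move by a pause at $q_a$, followed by the same advance from $(q_a,\nu)$. When (4) is applied twice, the mass of the intermediate move cancels, so the price is unchanged. This proves (B).

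**Step 4: the auction.** Round 1 posts the root's threshold. The resulting position has weight 1 on each child of the root. Its value of $\Phi$ is at most $d(d+1)/2-1$, or $2d-2$ for a two-stage policy. By Step 3 and Lemma 1, it decomposes into plans with that budget and a common price. Price round 1 by (4).

Whenever the weights are decomposed as $\mu=\sum_i\nu^i$ and the pointer is at $a$, the auctioneer announces $i$ with probability $\nu^i_a/\mu_a$. She then posts the price of plan $i$ and makes its move. This preserves (I). So (4) is recursion (1) with $t(h)=v(q(h))$, and the thresholds form an equilibrium. The prices descend by Step 2.

Until the stock runs out, the auction posts every threshold on the policy's path and never passes the pointer's threshold. Given the quantiles, the two allocations can therefore differ only when the policy's last round has demand $D$ above its stock $r$. The policy then serves each of these $D$ buyers with probability $r/D$. The auction also serves $r$ of them, with probabilities that are nonincreasing in quantile. Since $\phi$ is nonincreasing, its expected virtual value is at least as large. Proposition 1 completes the proof.

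**Removing the messages.** Delete the idle rounds. Prices now fall strictly, by (4), because $e(h)>0$ in every non-idle round and thresholds increase strictly.

Working from the last round backwards, let the auctioneer close after each nonterminal history $h$ with a small probability, and recompute prices by (1). This raises $p(h)$ strictly and continuously, and otherwise affects only the prices of its ancestors. So we can make sibling histories have distinct prices while keeping prices descending. The only exceptions are terminal siblings with equal prices, which have equal thresholds and can be merged. The prices then identify the history. ∎

### Proof of Theorem 2

This proof concerns the run with all $n$ buyers. We may assume that $m$ exceeds an absolute constant, so that $\sigma(m)\le m/2$.

First ignore the truncation. Let $\tilde N(s)$ count the buyers with quantile at most $s$, and let $A(s)$ count the winners among them. Define the shortfall $S(s)=\min(\tilde N(s),m)-A(s)$.

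Consider a round with stock $r$, aim $\bar D$ and demand $D$, and put $\rho=\min(r,n-m)$. The variance of $D$ is at most $\rho+\sigma(r)$. Bernstein's inequality gives
$$\mathbb P(|D-\bar D|\ge t)\le2e^{-t/(5\sqrt\rho)}\qquad(t\ge\sigma(r)).$$
Call the round *bad* if $|D-\bar D|\ge\sigma(r)$. Then $\mathbb P(\text{bad})=O(M^{-4})$ and $\mathbb E[|D-\bar D|;\text{bad}]=O(M^{-3})$.

Let the last round held cover the quantiles $(x,y]$. If $D\le r$, then $S(s)\le r-D$. This bound is positive only if round $d$ is bad, and then it is at most $|D-\bar D|$. If $D>r$, then $S(s)=0$ outside $(x,y]$, and $S(s)\le\min(D-r,m)\le M$ inside. So paths containing a bad round contribute $O(dM^{-3})$ to $\mathbb ES(s)$.

On the other paths, each of the first $d-1$ rounds leaves a stock between $1$ and $2\sigma(r)$. By induction the stock after round $j$ is at most $4\lambda^2M^{2^{-j}}$. Round $d$ sells out, with excess demand at most $4\lambda^2M^{2^{-d}}$.

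Moreover, $s\in(x,y]$ implies $|\tilde N(s)-m|\le R$, where $R=4\lambda^2M^{2^{1-d}}$. This event has probability $O(R/\sqrt M)$, by (3) if $R\le M/2$ and trivially otherwise. Hence, uniformly in $s$,
$$\mathbb ES(s)=O(\eta),\qquad \eta=d\lambda^4M^{3\cdot2^{-d}-1/2}.$$

For the two-stage policy, apply the same tail bound to round 1 and to the two cumulative demands measured from the first threshold. If none is bad, the stock before the last round and its excess demand are both at most $4\lambda^2M^{1/4}$. The argument then gives $\eta=\lambda^4$.

We have $nq_1\ge m/2$ and $\mathbb E(\tilde N(q_1)-m)^+=O(M^{-3})$. So for $s\ge q_1$ we get $\mathbb E\min(\tilde N(s),m)\ge m/4$. For $s<q_1$, uniform rationing gives
$$\mathbb EA(s)=\frac{s}{q_1}\,\mathbb E\min(\tilde N(q_1),m)\ge\big(1-O(M^{-3}/m)\big)\,ns .$$
Therefore $\mathbb EA(s)\ge(1-O(\eta/m))\,\mathbb E\min(\tilde N(s),m)$ for every $s$.

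Finally let $s_t=\sup\{s:\phi(s)>t\}$, with $\sup\emptyset=0$. Truncate the thresholds at some $\bar q<s_0$, and stop once $\bar q$ is posted. For $s\le\bar q$ this can only increase $\mathbb EA(s)$. The expected reward is therefore at least
$$\big(1-O(\eta/m)\big)\int_0^\infty\mathbb E\min\big(\tilde N(\min(s_t,\bar q)),m\big)\,dt .$$
The integral tends to $\mathrm{OPT}$ as $\bar q\uparrow s_0$, so it suffices to take $\bar q$ close to $s_0$. ∎

### Preliminaries for the lower bounds

**Two formulas for the loss.** Suppose that $\phi$ is smooth, decreasing and at least 1. Set $C=v(0)$ when $L=0$. Define the expected shortfall
$$\delta(s)=n\,\mathbb E[\min(Q,s)-\min(\Gamma,s)]=\mathbb ES(s)\ge0 .$$
In particular, $\delta(1)$ is the expected number of unsold units. Since $\mathrm{OPT}=n\,\mathbb E\int_0^Q\phi$, equation (2) and integration by parts give
$$\Lambda=\phi(1)\delta(1)+\int_0^1(-\phi'(s))\,\delta(s)\,ds+n\,\mathbb E[v(\Gamma)-C].\tag{5}$$
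All three terms are nonnegative. We also have
$$\Lambda\ge\frac n2\,\mathbb E\int_Q^\Gamma\big(\phi(Q)-\phi(s)\big)\,ds.\tag{6}$$

To see (6), let $I$ be the set of the top $m$ buyers and $I'$ the set of winners. As $|I'|\le m$, for every $\theta\ge0$ the loss in virtual value is at least
$$\sum_{i\in I\setminus I'}(\phi(U_i)-\theta)+\sum_{i\in I'\setminus I}(\theta-\phi(U_i)).$$
Take $\theta=\phi(U_{(m+1)})$ and drop the second sum. Then take $\theta=\phi(U_{(m)})$ and drop the first. The dropped terms are nonnegative. In each retained term, $\theta$ is the virtual value at the $m$-th smallest quantile among buyer $i$'s rivals. Buyer 1 lies in $I\triangle I'$ exactly when $U_1$ is between $Q$ and $\Gamma$, so averaging the two bounds gives (6).

**The instance $G_m$.** We have $-v'(q)=q^{-2}\int_0^qs(-\phi'(s))\,ds$. The linear part of $\phi$ contributes $1/2$. The logistic part contributes at most $1/q\le4$ for $q\ge1/4$, and at most $\sqrt m\,e^{-\sqrt m/4}/2<1$ otherwise. So the rescaled value
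$$u(z)=\sqrt m\,\big(v(\tfrac12+z/\sqrt m)-v(\tfrac12)\big)$$
has $u(0)=0$ and slope in $[-5,-\tfrac12]$. Since $\Psi'(z)\ge e^{-|z|}/4$, inequality (6) yields
$$\mathbb E\big[\min(|Y-Z|,|Y-Z|^2);\ |Z|\le K\big]=O\big(e^K\Lambda/\sqrt m\big).\tag{7}$$

**Sampling facts for $n=2m$.**

(F1) We have $Q\sim\mathrm{Beta}(m,m)$. So $Z$ is symmetric, $\mathbb EZ^2\le1/8$, and $Z$ converges in law to a centered normal variable with variance $1/8$. Hoeffding's inequality gives $\mathbb P(|Z|>K)\le2e^{-2K^2}$.

(F2) The process $X(s)=(2ms-N(s))/(2\sqrt m)$ is asymptotically equicontinuous in probability, by Donsker's theorem. It satisfies $X(Q)=Z$ and
$$\frac{g_j}{2\sqrt m}=Z-y_j+\big(X(q_j)-X(Q)\big).$$

(F3) With probability $1-O(m^{-2})$, every interval containing $i\ge\log^2m$ of the other quantiles has length at least $i/(8m)$. Indeed, $i$ given consecutive order statistics span less than this with probability $\mathbb P(\mathrm{Bin}(2m-1,i/(8m))\ge i-1)=e^{-\Omega(i)}$, and a union bound applies.

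(F4) Given the past and the announcement of round $j$, its demand is binomial with $m-1+g_{j-1}$ trials. So (3) gives, for $m\ge4$ and $\varepsilon\le1/2$,
$$\mathbb P\big(|g_j|\le\varepsilon\sqrt{g_{j-1}}\ \big|\ \text{past, announcement}\big)\le4\varepsilon+2/\sqrt{g_{j-1}}.$$
Let $\mathcal G_\varepsilon$ be the event that $|g_j|\ge\varepsilon\sqrt{g_{j-1}}$ in every round held. As long as these inequalities hold, $|g_j|\ge\varepsilon^2m^{2^{-j}}$. Hence $\mathbb P(\mathcal G_\varepsilon)\ge1-4k\varepsilon-o(1)$ for fixed $k$ and $\varepsilon$.

### Proof of Lemma 2

By (7) and (F1), $Y-Z\to0$ in probability.

Fix $t>0$. On the quantiles $\frac12+[t,t+1]/\sqrt m$ we have $-\phi'=\Omega_t(\sqrt m)$. By (5), some $s$ in this interval has $\delta(s)=o(\sqrt m)$. The identity
$$\mathbb E(\Gamma-s)^+-\mathbb E(Q-s)^+=\frac{\delta(s)-\delta(1)}{n}$$
then gives $\mathbb E(Y-t-1)^+\le\mathbb E(Z-t)^+ +o(1)$. Moreover,
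$$(Y-Z)^+\le\min(|Y-Z|,\,2t+1)+(Y-t-1)^+ +(-Z-t)^+ .$$
Letting $m\to\infty$ and then $t\to\infty$ shows that $\mathbb E(Y-Z)^+\to0$. Also $\mathbb E(Z-Y)=\sqrt m\,\delta(1)/n\to0$. Hence $\mathbb E|Y-Z|\to0$.

Put $\hat C=\sqrt m\,(C-v(\frac12))$ and $\hat p=\sqrt m\,(p_1-v(\frac12))$. By (5), $\mathbb E|u(Y)-\hat C|\le\Lambda/\sqrt m$, so $\mathbb E|\hat C-u(Z)|\to0$. Since $\mathbb P(L\ge1)\to1$, equation (2) gives $\hat p=\mathbb Eu(Z)+o(1)$.

For descending prices, (2) also gives, for every stopping time $T$ and every event $F$ determined by the first $T$ announcements,
$$\mathbb E[\hat C-\hat p;\ F,\ L\ge T]\le0.\tag{8}$$
If $\mathbb P(L\ge T)\to1$, it follows that $\mathbb E[u(Z)-\mathbb Eu(Z);\,F]\le o(1)$. On the other hand,
$$\mathbb E[u(Z)-\mathbb Eu(Z);\ Z<0]=\tfrac12\,\mathbb E|u(Z)|\ge\tfrac14\,\mathbb E|Z|.$$
By Cauchy–Schwarz, these two expectations differ by at most $5\big(\mathbb EZ^2\cdot\mathbb P(F\triangle\{Z<0\})\big)^{1/2}$. By (F1), the lower limit of this probability is at least $1/(200\pi)>1/1000$. ∎

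### Proof of Lemma 3

Work on $\{|Z|\le K\}$, and write $r=g_{\ell-1}$ and $g=g_\ell$. If $g=0$, then $H=0$.

If $g>0$, then $q_\ell<Q\le3/4$. With conditional probability at least $1/4$ we have $U_1>q_\ell$, and the actual auction leaves $g\ge H$ units unsold. This case contributes at most $4\delta(1)\le4\Lambda$.

If $g<0$, let $\alpha=\min(r,|g|)$ and $\beta=\max(r,|g|)$, so that $H=\alpha\min(1,\beta/\sqrt m)$. Condition on the announcements and the other quantiles.

- With probability $r/(r+|g|+1)$ we have $\Gamma=q_\ell$. The interval $(Q,\Gamma]$ then contains $|g|$ other quantiles.
- Otherwise $\Gamma=q_{\ell-1}$. The interval $(\Gamma,Q]$ then contains $r$ other quantiles.

Both probabilities are at least $\alpha/(3\beta)$. Suppose that $\beta\ge\log^2m$ and the event in (F3) holds. Then $|Y-Z|\ge\beta/(8\sqrt m)$ with conditional probability at least $\alpha/(3\beta)$. So the conditional mean of $\min(|Y-Z|,|Y-Z|^2)$ is $\Omega(H/\sqrt m)$, and by (7) this case contributes $O(e^K\Lambda)$.

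If $\beta<\log^2m$, then $H\le m^{-1/2}\log^4m$. The failure of (F3) contributes $O(1/m)$, since $H\le m$. ∎

### Proof of Theorem 3

In each part we suppose that the bound fails along a sequence with $m\to\infty$.

**(a)** Fix a small $\gamma>0$, and let $J$ be the first round with $q_J>\frac12-\gamma$. By Lemma 2, $\mathbb P(L\ge J)\to1$.

On $\{L=J\}$ we have $y_J=Y$. So by Lemma 2 and (F2), $\mathbf 1\{L=J\}\,g_J/\sqrt m\to0$ in probability. However, $g_{J-1}\ge m-N(\frac12-\gamma)\ge\gamma m$ with probability tending to one. Thus (F4) gives
$$\mathbb P\big(|g_J|\le\varepsilon\sqrt{\gamma m}\big)\le4\varepsilon+o(1)$$
for every small $\varepsilon$. Hence $\mathbb P(L=J)\to0$, and $\mathbb P(L\ge J+1)\to1$.

Let $T=J+1$, and let $F$ be the event that round $T$ is held and $X(q_J)<0$. Because sales are public, $F$ is determined by the first $T$ announcements.

When round $T$ is held we have $\frac12-\gamma<q_J<Q$. So for every $\eta>0$,
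$$\mathbb P(F\triangle\{Z<0\})\le\mathbb P(|Z|\le\eta)+\mathbb P\Big(\sup_{|s-s'|\le2\gamma}|X(s)-X(s')|>\eta\Big)+o(1).$$
By (F1) and (F2), choosing $\eta$ and then $\gamma$ small contradicts Lemma 2. The number of rounds played no role.

**(b)** In a $k$-DPA, $Y$ takes at most $k+1$ values. Since $Z$ has a continuous limit law, $Y-Z$ cannot tend to zero, contrary to Lemma 2.

In a two-round descending auction, $Y$ takes at most two values on $\{L\le1\}$, so the same reasoning gives $\mathbb P(L=2)\to1$. Then $y_2-Z\to0$ in probability. Taking $T=2$ and $F=\{y_2<0\}$ contradicts Lemma 2.

**(c)** Suppose that $\Lambda=o(m^{3\cdot2^{-d}-1/2})$, with any fixed number of rounds. By Lemma 3 and (F1), $H/m^{3\cdot2^{-d}-1/2}\to0$ in probability.

Write $r=g_{\ell-1}$. On $\mathcal G_\varepsilon$ we have $H\ge\varepsilon\min(\sqrt r,\,r^{3/2}/\sqrt m)$. Since $d\ge2$ and $\varepsilon$ is arbitrary,
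$$r/m^{2^{1-d}}\to0\quad\text{in probability}.$$
But on $\mathcal G_\varepsilon\cap\{\ell\le d\}$ we have $r\ge\varepsilon^2m^{2^{1-d}}$. Therefore
$$\mathbb P(\ell>d)\to1.\tag{9}$$
This is impossible for a $d$-round auction.

Now let the auction be descending with at most $2d-1$ rounds. At most $d-2$ rounds lie strictly between rounds $d$ and $\ell$. So on $\mathcal G_\varepsilon\cap\{\ell>d\}$ we have $r\ge\varepsilon^2g_d^{\,2^{2-d}}$, and hence $g_d/\sqrt m\to0$ in probability.

By the Glivenko–Cantelli theorem, $q_d-Q\to0$ in probability. Then (F2) gives $y_d-Z\to0$ in probability. Also $\mathbb P(L\ge d)\to1$ by (9). Taking $T=d$ and $F=\{y_d<0\}$ contradicts Lemma 2.

**(d)** Suppose that $\Lambda\le m^{1/8-\eta}$ with $0<\eta<1/8$. Take $K=\sqrt{\log m}$. Lemma 3 and (F1) give $\mathbb EH\le m^{1/8-\eta+o(1)}$.

Let $F$ be the event that round 3 is held and $y_3\le-8$, and put $\xi=\mathbb P(F,\ L\ge3)$. We bound $\xi$ from both sides. Outside an event of probability $e^{-\Omega(\sqrt m)}$, which we ignore, each of the rescaled intervals $(-9,-8]$ and $(-8,-7]$ contains at least $\sqrt m$ other quantiles.

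*Lower bound on $\xi$.* By (9) with $d=2$, we have $\mathbb P(\ell\ge3)\to1$. Fix $\varepsilon$ so small that $\mathcal G_\varepsilon\cap\{Z\le-9,\ \ell\ge3\}$ has probability bounded away from zero. On this event $g_2\ge\varepsilon^2m^{1/4}$.

If also $g_3\le-m^{3/8}$, then $H\ge\varepsilon^2m^{1/8}$, which has probability $o(1)$ by Markov's inequality. Otherwise $N(q_3)<m+\sqrt m$, so $y_3\le-8$ and $F$ occurs. In that case $L\ge3$ has conditional probability at least $g_2/(g_2+m^{3/8}+1)$. Hence $\xi=\Omega(m^{-1/8})$.

*Upper bound on $\xi$.* For large $m$ we have $\hat p=\mathbb Eu(Z)+o(1)\le2$. Also $u(y)\ge3-5(y+6)^+$. So (8) with $T=3$ gives
$$\xi\le5\,\mathbb E[(Y+6)^+;\,F]+\Lambda/\sqrt m .$$
Using $(Y+6)^+\le(Z+7)^+ +(Y-Z-1)^+$ together with (7) and (F1), we obtain
$$\xi\le m^{o(1)}\big(\mathbb P(F,\ Z>-7)+\Lambda/\sqrt m\big)+O(m^{-3/2}).$$

On $F\cap\{Z>-7\}$ we have $g_3\ge\sqrt m$. Condition on any three-round past with $g_3\ge\sqrt m$. If the auction closes, then $H\ge\sqrt m$. If round 4 is held, (F4) gives $H\ge m^{1/4}/10$ with probability at least $1/2$. Hence
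$$\mathbb P(\ell\ge3,\ g_3\ge\sqrt m)\le20\,m^{-1/4}\,\mathbb EH .$$
It follows that $\xi\le m^{-1/8-\eta+o(1)}$, a contradiction. ∎

### Proof of Proposition 2

Take $\phi(q)=3-q-e^{-m(1-q)}$ and $v(q)=q^{-1}\int_0^q\phi$. Now $Q$ is the largest of the $m$ other quantiles.

At the start of round $j$, exactly $g_{j-1}$ of them remain, and they are uniform on $(q_{j-1},1]$. The conditional density of $Q$ is therefore at most $g_{j-1}/(1-q_{j-1})$. This ratio, set to zero once the auction ends, is a supermartingale that starts at $m$. So the probability that some posted threshold lies within $\varepsilon/m$ of $Q$ is at most $2k\varepsilon$.

Take $\varepsilon=1/(20k)$. With probability at least $1-1/e-1/10>1/2$, we have both $Q\ge1-1/m$ and $|\Gamma-Q|\ge\varepsilon/m$. Since $-\phi'\ge me^{-2}$ on $[1-2/m,1]$, inequality (6) gives
$$\Lambda\ge\frac n2\cdot\frac12\cdot\frac{me^{-2}}2\Big(\frac\varepsilon m\Big)^2=\Omega(1/k^2).\qquad∎$$
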